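# Sample-Splitting Model Selection Tests on Sorted Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The model selection test of Schennach and Wilhelm weights odd and even observations differently, so its value depends on the order of the rows in the data file. Its theory treats that order as random, but data files are often sorted. We consider iid rows sorted on an arbitrary row-level variable, which may be unobserved but is not estimated from the sample. Under moment and smoothness conditions on the likelihoods, the test keeps its asymptotic size, uniformly over null distributions and sort variables. This property is rare. At the regularization rates of the original article, a fraction tending to one of all equal splits have worst-case size tending to one, provided the sum of the two log-likelihoods is nonconstant. When the models can coincide under the null, we characterize the periodic splits that keep their size. Singling out every second or every third row is valid, and singling out every $p$th row is invalid for all $p\ge4$. We also prove a sharp finite sample inequality: two independent samples of equal size from continuous distributions are most likely to interlace when the distributions agree. It implies that two-sided Chernoff bounds for the odd–even contrast survive sorting without loss.

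**Keywords:** Concomitants of order statistics; Interlacing; Sample-splitting; Uniform size control; Vuong test

## 1. Introduction

The likelihood ratio test of Vuong (1989) compares two parametric models by their Kullback–Leibler (KL) distances to the truth. Its statistic degenerates when the best approximations in the two models coincide. Shi (2015) and Liao and Shi (2020) handle this by correcting its mean and variance. Schennach and Wilhelm (2017), henceforth SW, build instead on sample-splitting (Yatchew 1992; Whang and Andrews 1993). They give one model's log-likelihood extra weight on the even observations and the other's extra weight on the odd ones. The resulting statistic is asymptotically standard normal, uniformly under the null.

The SW statistic depends on the order of the rows. SW address this by observing that a reordered iid sample is again an iid sample, and they regard the odd–even rule as one of many equivalent splits. That argument covers reorderings unrelated to the data. It does not cover a file sorted by region, age, firm size, or the outcome. The rows of such a file are neither independent nor identically distributed, and the user may not know what it was sorted on. Shuffling restores the theory, at the price of making the result depend on a seed. Is the test valid on the file as it comes, and does the choice of split then matter?

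In this article, we show that the answer to both questions is yes. Our results concern iid rows sorted on a variable attached to each row, which we call the key.

First, we prove a finite sample inequality. Averaged over the two ways of labeling odd and even rows, the moment generating function of an odd–even weighted sum is largest when the file is unsorted (Theorem 1).

Second, under regularity conditions on the likelihoods, we find the limit distribution of the statistic for every periodic split, along arbitrary sequences of distributions and keys (Theorem 2). It follows that the SW test controls size uniformly over all keys (Theorem 3). The uniformity theorem of SW corresponds to keys independent of the data.

Third, we show that most other splits fail. If the models can coincide under the null, a periodic split controls size exactly when an explicit rational function is bounded by one (Theorem 4). At the regularization rates of SW, and unless the sum of the log-likelihoods is constant, almost every equal split has a key that drives the null rejection probability to one (Theorem 5).

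Sorted rows are concomitants of order statistics, whose partial sums were studied by Bhattacharya (1974). The closest testing result is that of Bai, Romano, and Shaikh (2022), who show that the two-sample $t$-test is conservative in matched-pair experiments. They randomize within pairs and consider a fixed distribution with Lipschitz regression functions, so the variation explained by the covariate disappears in the limit. We use no randomization and no smoothness in the key, and the key may change with the sample size. The explained variation then persists, and it is what separates valid from invalid periodic splits. Jobson et al. (2024) propose alternation along a sorted covariate as an experimental design. Guo and Shah (2023) study how to aggregate tests over random splits.

That systematic samples can resonate with periodic populations is classical (Madow and Madow 1944). Wilhelm, Tillé, and Qualité (2017) compute the inclusion densities of every $p$th point of a uniform sample. The negative dependence among every second point of a Poisson process is an instance of the fermion processes of Macchi (1975). Our second moment calculation is in this tradition. The closest work to Theorem 1 is Kenyon (2026), who maximizes the densities of patterns in binary words, including alternating patterns of length at most five. We have not found Theorem 1 in the literature.

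All proofs are in the Appendix.

## 2. Setup

Let $X_1,\dots,X_n$ be iid with distribution $P$ on a Polish space. For $k=A,B$, model $k$ has densities $f_k(x;\theta_k)$ with finite-dimensional parameter $\theta_k$ and pseudo-true value $\theta_k^*=\theta_k^*(P)$. Write
$$\ell_k:=\ln f_k(\cdot;\theta_k^*),\qquad D:=\ell_A-\ell_B,\qquad L:=\ell_A+\ell_B,$$
and let $d:=E_PD$, $\sigma^2:=\operatorname{var}_PD$, and $\tau^2:=\operatorname{var}_PL$. The null hypothesis of equal KL distances is $H_0:d=0$. The degenerate case is $\sigma^2=0$.

**Definition 1.** A *key* for $P$ is a joint distribution $Q$ of $(X,U)$ under which $X\sim P$ and $U$ is uniform on $(0,1)$. The set of keys is $\mathcal Q(P)$. Given iid pairs $(X_i,U_i)\sim Q$, the *sorted file* $X_{[1]},\dots,X_{[n]}$ lists the $X_i$ in increasing order of $U_i$.

We also write $Q$ for probabilities under this sampling scheme. A key with $U$ independent of $X$ gives an unsorted file.

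Uniformity of $U$ is only a normalization. Suppose $(X_i,W_i)$ are iid and the file is sorted lexicographically on the vector $W_i$, with ties left in order of arrival. Breaking ties by independent uniform variables $V_i$ gives the same distribution of the file. The lexicographic distribution function of $(W,V)$, evaluated at $(W_i,V_i)$, is then a uniform variable that almost surely induces the same order. Definition 1 therefore includes discrete keys, sorts on several columns, and sorts on variables absent from the file.

## 3. The Test Statistic

Let $\hat\theta_k$ be full-sample estimators. Let $\hat D$ and $\hat L$ be $D$ and $L$ evaluated at these estimators, with sample variances $\hat\sigma^2$ and $\hat\tau^2$. A *split* is a deterministic vector $s=(s_1,\dots,s_n)$. Given a regularization parameter $\hat\varepsilon_n$, row $i$ receives weight $1+\hat\varepsilon_n(1+s_i)/2$ in model A and $1+\hat\varepsilon_n(1-s_i)/2$ in model B. This leads to
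$$\tilde t_n(s):=\frac{(1+\hat\varepsilon_n/2)\sum_i\hat D(X_i)+(\hat\varepsilon_n/2)\sum_is_i\hat L(X_{[i]})}{\sqrt n\,\hat v_n},\tag{1}$$
where $\hat v_n^2:=(1+\hat\varepsilon_n/2)^2\hat\sigma^2+(\hat\varepsilon_n/2)^2\hat\tau^2$.

For the *odd–even split* $s_i=(-1)^i$, expression (1) is the SW statistic. Fix $\alpha\in(0,1)$ and let $z:=\Phi^{-1}(1-\alpha/2)$. The test selects A if $\tilde t_n>z$ and B if $\tilde t_n<-z$.

We work with a class $\mathcal P$ of distributions whose null subset $\mathcal P_0:=\{P\in\mathcal P:d=0\}$ is nonempty.

**Assumption 1.** There are constants $\delta,r_0,M>0$ such that the following hold for all $P\in\mathcal P$ and $k=A,B$.

(i) The function $\ln f_k(x;\cdot)$ is twice continuously differentiable on the ball of radius $r_0$ around $\theta_k^*$. The norm of its Hessian there is bounded by a function $\Lambda(x)$ with $E_P\Lambda\le M$. The score $\dot\ell_k$ at $\theta_k^*$ satisfies $E_P\dot\ell_k=0$ and $E_P\|\dot\ell_k\|^2\le M$.

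(ii) $E_P|\ell_k|^{2+\delta}\le M$ and $\operatorname{var}_P\ell_k\ge1/M$.

(iii) $E_P|D|^{2+\delta}\le M(E_PD^2)^{1+\delta/2}$.

**Assumption 2.** The statistics $\hat\theta_A$, $\hat\theta_B$, and $\hat\varepsilon_n$ are symmetric functions of $X_1,\dots,X_n$. Along every sequence $P_n\in\mathcal P$, we have $\hat\theta_k-\theta_k^*=O_p(n^{-1/2})$, and there is a bounded sequence $\varepsilon_n>0$ with $\hat\varepsilon_n/\varepsilon_n\to_p1$ and $n^{1/2}\varepsilon_n\to\infty$.

Assumption 1 follows from Assumption 2 and Definition 2 of SW. The rate for $\hat\theta_k$ is the usual one for maximum likelihood. SW impose the stronger rate $n^{1/4}\varepsilon_n\to\infty$. Neither assumption involves the key.

## 4. A Finite Sample Inequality

The order of the rows enters (1) only through the second sum. For the odd–even split, such sums can be controlled at every even sample size, without Assumptions 1 and 2.

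**Theorem 1.** *Let $n=2m$, let $Q\in\mathcal Q(P)$, and let $a,b\ge0$ be $P$-integrable. Then*
$$E\prod_{i=1}^ma(X_{[2i-1]})\,b(X_{[2i]})+E\prod_{i=1}^mb(X_{[2i-1]})\,a(X_{[2i]})\le2\,(E_Pa)^m(E_Pb)^m.\tag{2}$$
*Equality holds when $U$ is independent of $X$.*

For a function $Y$, let $S:=\sum_i(-1)^iY(X_{[i]})$. Taking $a=e^{-tY}$ and $b=e^{tY}$ gives $E\cosh(tS)\le(Ee^{tY}Ee^{-tY})^m$. Hence, for every key,
$$Q(|S|\ge x)\le2\inf_{t>0}e^{-tx}\big(Ee^{tY}\,Ee^{-tY}\big)^m.$$
This is exactly the two-sided Chernoff bound for an unsorted file.

The theorem also applies to the whole numerator of (1), at the pseudo-true values and with a nonrandom $\varepsilon$. Take $\ln a=t\{\ell_A-(1+\varepsilon)\ell_B\}$ and $\ln b=t\{(1+\varepsilon)\ell_A-\ell_B\}$. Sorting then at most doubles the moment generating function. If a coin decides which rows count as even, sorting does not increase it.

**Remark 1.** Take $X=U$ and let $a,b$ be probability densities. Then (2) says that two independent samples of size $m$ alternate perfectly with probability at most $2/\binom{2m}{m}$, the value for equal distributions. Arbitrary continuous distributions reduce to this case on applying the average of their distribution functions.

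**Remark 2.** The two terms in (2) cannot each be bounded by their unsorted value. Kenyon (2026) shows that one term can exceed that value by the factor $2$ when $m=1$ and $12/e^2$ when $m=2$. Theorem 1 bounds the factor by $2$ for all $m$. For the split into first and second halves, the factor is $\binom{2m}{m}$.

## 5. Large Sample Properties of the Test

Tail bounds do not justify the normal critical value, so we now derive the limit distribution. We do so for all periodic splits.

### 5.1. Uniformity

**Definition 2.** A *periodic split* is a real sequence $(s_i)$ of fixed period $p\ge2$, with mean zero and mean square one over a period. Write $s_i=\sum_\zeta c_\zeta\zeta^i$, where $\zeta$ runs over the $p$th roots of unity other than $1$, so that $\sum_\zeta|c_\zeta|^2=1$. With $\mathrm i$ the imaginary unit, the *gain* of the split is
$$h(\omega):=\sum_\zeta|c_\zeta|^2\frac{\omega^2}{|1-\mathrm i\omega-\zeta|^2},\qquad\omega\in\mathbb R,$$
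and $h^*:=\sup_\omega h(\omega)$.

The gain is continuous and even, with $h(0)=0$ and $h(\pm\infty)=1$. Thus $1\le h^*<\infty$. Up to normalization, $h$ is the spectrum, in the sense of Bartlett (1963), of a Poisson process whose successive points carry the weights $s_i$.

For a square integrable $Y=Y(X,U)$, let $\mu(u):=E[Y\mid U=u]$ and $\hat\mu(\omega):=\int_0^1\mu(u)e^{\mathrm i\omega u}du$. For $\nu>0$, define
$$V_\nu(Y):=E\operatorname{var}(Y\mid U)+\frac1{2\pi}\int|\hat\mu(\omega)|^2h(\omega/\nu)\,d\omega.\tag{3}$$
By Plancherel's identity, $0\le V_\nu(Y)\le h^*EY^2$. Finally, put $v_n^2:=(1+\varepsilon_n/2)^2\sigma^2+(\varepsilon_n/2)^2\tau^2$ and
$$\lambda_n:=\frac{\sqrt n(1+\varepsilon_n/2)d}{v_n},\qquad\kappa_n:=\frac{(1+\varepsilon_n/2)^2\sigma^2+(\varepsilon_n/2)^2V_n(L-EL)}{v_n^2}.$$
Note that $\kappa_n\in[0,h^*]$ and that $\lambda_n$ does not depend on the key.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $s$ be a periodic split, and take any $P_n\in\mathcal P$ and $Q_n\in\mathcal Q(P_n)$. The following hold along any subsequence.*

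*(i) If $\lambda_n\to\lambda\in\mathbb R$ and $\kappa_n\to\kappa$, then $\tilde t_n(s)\to_dN(\lambda,\kappa)$, where $N(\lambda,0)$ is a point mass.*

*(ii) If $\lambda_n\to\pm\infty$, then $\tilde t_n(s)\to_p\pm\infty$.*

Sorting therefore changes only the variance of the limit. The part of $L$ that the key does not explain is unaffected. The explained part has its variance multiplied, frequency by frequency, by the gain. For the odd–even split,
$$h(\omega)=\frac{\omega^2}{4+\omega^2}<1,\tag{4}$$
so no frequency is amplified. Define
$$\operatorname{Size}_n(s):=\sup_{P\in\mathcal P_0}\ \sup_{Q\in\mathcal Q(P)}Q\big(|\tilde t_n(s)|>z\big).$$

**Theorem 3.** *Under Assumptions 1 and 2, the odd–even split satisfies $\lim_{n\to\infty}\operatorname{Size}_n(s)=\alpha$.*

**Remark 3.** The test can be very conservative on a sorted file. Fix a null $P$ with $\sigma^2=0$ and fix $Q$. Dominated convergence in (3) gives $\kappa=E\operatorname{var}(L\mid U)/\tau^2$. In Example 1 of SW, the null distribution is $N(0,\operatorname{diag}(25,1))$ and $L(x)=-\|x\|^2$ up to a constant. Sorting on the first column gives $\kappa=1/626$. The limiting standard deviation of the statistic is then about $0.04$.

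### 5.2. Local Power

Conservativeness does not imply a loss of power against all alternatives.

**Corollary 1.** *Let Assumptions 1 and 2 hold, use the odd–even split, and let $\lambda_n\to\lambda>0$. On an unsorted file, $Q_n(\tilde t_n>z)\to\Phi(\lambda-z)$. For every sequence of keys,*
$$\liminf_nQ_n(\tilde t_n>z)\ge\Phi(\lambda-z)\quad\text{if }\lambda>z,$$
$$\limsup_nQ_n(\tilde t_n>z)\le\Phi(\lambda-z)\quad\text{if }\lambda<z.$$

Thus, asymptotically, sorting cannot lower the probability of selecting the better model when that probability exceeds one half.

## 6. Choice of the Split

### 6.1. Periodic Splits

For a fixed distribution and key, all periodic splits have the same limit, because $h(0)=0$. They differ in whether they control size uniformly.

**Theorem 4.** *Let Assumptions 1 and 2 hold and let $s$ be a periodic split.*

*(i) We have*
$$\alpha\le\liminf_n\operatorname{Size}_n(s)\le\limsup_n\operatorname{Size}_n(s)\le2\Phi\big(-z/\sqrt{h^*}\big).$$

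*(ii) Suppose some $P\in\mathcal P_0$ has $\sigma^2=0$. Then $\operatorname{Size}_n(s)\to\alpha$ if and only if $h(\omega)\le1$ for all $\omega$. Otherwise $\liminf_n\operatorname{Size}_n(s)>\alpha$.*

*(iii) If, in addition, $L$ is normally distributed under this $P$, then $\operatorname{Size}_n(s)\to2\Phi(-z/\sqrt{h^*})$.*

Part (iii) shows that the upper bound cannot be improved in general. It applies, for example, when both pseudo-true densities equal $e^{x-1/2}$ with respect to $N(0,1)$ and $P=N(1,1)$.

**Corollary 2.** *Assume the conditions of Theorem 4(ii).*

*(i) The split that singles out every $p$th row, $s_i=(p\,1\{p\text{ divides }i\}-1)/\sqrt{p-1}$, has asymptotic size $\alpha$ if and only if $p\in\{2,3\}$.*

*(ii) The split that alternates $q$ plus signs with $q$ minus signs has asymptotic size $\alpha$ if and only if $q=1$.*

For $q=2$, which is a shift of the familiar pattern ABBA, we have $h(\omega)=\omega^2(\omega^2+2)/(\omega^4+4)$ and $h^*=(1+\sqrt2)/2$. Under the conditions of Theorem 4(iii), a nominal 5% test then has asymptotic size 7.4%.

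### 6.2. Typical Splits

One might expect an irregular split, such as one generated from a published seed, to be safer than a periodic one. In the worst case over keys, the opposite is true. For even $n$, let $\mathcal S_n$ be the set of $s\in\{-1,1\}^n$ with $\sum_is_i=0$.

**Theorem 5.** *Let Assumptions 1 and 2 hold. Fix $P\in\mathcal P_0$ with $\tau^2>0$, and suppose that $n^{1/4}\varepsilon_n\to\infty$ under $P$. Then, for every $\eta>0$, the fraction of splits $s\in\mathcal S_n$ with*
$$\sup_{Q\in\mathcal Q(P)}Q\big(\tilde t_n(s)>z\big)\ge1-\eta$$
*tends to one.*

The theorem does not require the models to overlap. A key determines the position of a row to within about $n^{1/2}$ places. A typical split has an imbalance of order $n^{1/4}$ on each stretch of that length, and a suitable key aligns these imbalances. The resulting bias in $\tilde t_n$ is nearly of order $n^{1/4}\varepsilon_n$ or larger, and this is the quantity that SW require to diverge.

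**Remark 4.** The key in Theorem 5 depends on the split, though not on the sample. A split drawn uniformly from $\mathcal S_n$ after the file has been sorted amounts to a shuffle and is unaffected.

**Remark 5.** Definition 1 requires the pairs $(X_i,U_i)$ to be iid. Our results do not cover serially dependent data, sorts on an index estimated from the same sample, or a key selected after inspecting the test results.

## Appendix: Proofs

### A.1. Proof of Theorem 1

We first prove a discrete version. Take indices modulo $2K$. Call a set of indices *alternating* if its cyclically consecutive elements have opposite parity. For $x\in[0,\infty)^{2K}$, put
$$F_r(x):=\sum_{J\text{ alternating},\ |J|=2r}\ \prod_{j\in J}x_j.$$

**Lemma 1.** *If the odd coordinates of $x$ sum to one and the even coordinates sum to one, then $F_m(x)\le2/(2m)!$.*

*Proof.* Since $F_1=1$, assume $m\ge2$. We use induction on $K$, reducing the support of a maximizer in the manner of Motzkin and Straus (1965). If $K<m$, then $F_m=0$. Let $K\ge m$, and let $x$ maximize $F_m$ under the constraints.

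An alternating set that omits $j$ contains at most one of $j-1$ and $j+1$, and either can replace the other. So $F_m|_{x_j=0}$ is the polynomial for $K-1$, evaluated after deleting $x_j$ and merging its two neighbors into $x_{j-1}+x_{j+1}$. If some $x_j=0$, the induction hypothesis applies. Assume from now on that all $x_j>0$.

The Lagrange conditions give $\partial_{j-1}F_m=\partial_{j+1}F_m$ for every $j$. Write $F_m=F_m|_{x_j=0}+x_j\partial_jF_m$. The first term has equal derivatives in $x_{j-1}$ and $x_{j+1}$. Hence $e_j:=\partial_j\partial_{j+1}F_m(x)$ satisfies $e_{j-1}=e_j$ for every $j$.

Next we claim that
$$e_{j-1}+e_j=F_{m-1}|_{x_j=0}.\tag{5}$$
Let $J$ be alternating, with $|J|=2m-2$ and $j\notin J$. If the first element of $J$ after $j$ has the parity of $j$, then $j+1\notin J$ and $J\cup\{j,j+1\}$ is alternating. Otherwise the last element before $j$ has the parity of $j$, so $j-1\notin J$ and $J\cup\{j-1,j\}$ is alternating. These two cases give exactly the terms of $e_j$ and of $e_{j-1}$, which proves (5).

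Let $\pi_x$ be the distribution on alternating sets of size $2m-2$ with probabilities proportional to $\prod_{j\in J}x_j$. Let $\pi$ be the uniform distribution on these sets. By (5), $\pi_x(j\in J)$ does not depend on $j$, so it equals $(m-1)/K$. The same holds for $\pi$ by rotation. Since $\ln\{\pi_x(J)/\pi(J)\}$ is a constant plus $\sum_{j\in J}\ln x_j$, we obtain
$$\sum_J\{\pi_x(J)-\pi(J)\}\ln\frac{\pi_x(J)}{\pi(J)}=0.$$
Every term is nonnegative, so $\pi_x=\pi$. Comparing the sets $\{j,j+1,\dots,j+2m-3\}$ and $\{j-2,j+1,\dots,j+2m-3\}$ gives $x_j=x_{j-2}$. Thus all coordinates equal $1/K$.

It remains to count the alternating sets $j_1<\dots<j_{2m}$ in $\{1,\dots,2K\}$. Those with $j_1$ odd correspond, through $j_r\mapsto(j_r+r)/2$, to the $2m$-subsets of $\{1,\dots,K+m\}$. Those with $j_1$ even correspond, through $j_r\mapsto(j_r+r-1)/2$, to the $2m$-subsets of $\{1,\dots,K+m-1\}$. Therefore
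$$F_m(x)=K^{-2m}\left\{\binom{K+m}{2m}+\binom{K+m-1}{2m}\right\}=\frac2{(2m)!}\prod_{j=0}^{m-1}\Big(1-\frac{j^2}{K^2}\Big)\le\frac2{(2m)!}.\qquad\square$$

To prove the theorem, we may assume $E_Pa=E_Pb=1$. Let $\bar a(u):=E[a(X)\mid U=u]$, and define $\bar b$ likewise. Given the ordered keys, the rows are independent, each with the conditional distribution of $X$ given its key. The left side of (2) is therefore
$$(2m)!\int_{u_1<\dots<u_{2m}}\Big\{\prod_{i=1}^m\bar a(u_{2i-1})\bar b(u_{2i})+\prod_{i=1}^m\bar b(u_{2i-1})\bar a(u_{2i})\Big\}\,du.$$
Divide $(0,1)$ into $K$ equal cells. Let $x_{2l-1}$ and $x_{2l}$ be the integrals of $\bar a$ and $\bar b$ over cell $l$. The part of the integral on which the $u_i$ lie in distinct cells is a sum of distinct terms of $F_m(x)$, so it is at most $2/(2m)!$. Letting $K\to\infty$ gives (2) by dominated convergence. If $U$ is independent of $X$, then $\bar a=\bar b=1$ and equality holds. $\square$

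### A.2. Moments of Periodic Sums

Fix a periodic split. For $N$ iid rows with uniform keys, let $R_j$ be the rank of $U_j$. For $Y=Y(X,U)$, put $S_N(Y):=\sum_js_{R_j}Y_j$. Define
$$\gamma(t):=\sum_\zeta|c_\zeta|^2\zeta\,e^{-(1-\zeta)|t|}.$$
This function is even and decays exponentially. It is real because $c_{\bar\zeta}=\bar c_\zeta$. With $w:=1-\mathrm i\omega$,
$$h(\omega)=\sum_\zeta|c_\zeta|^2\operatorname{Re}\frac{w+\zeta}{w-\zeta}=1+2\operatorname{Re}\sum_\zeta\frac{|c_\zeta|^2\zeta}{w-\zeta}=1+\int\gamma(t)e^{\mathrm i\omega t}dt.\tag{6}$$
Plancherel's identity then turns (3) into
$$V_\nu(Y)=EY^2+\int_0^1\!\!\int_0^1\mu(u)\mu(v)\,\nu\gamma(\nu(u-v))\,du\,dv.\tag{7}$$

**Lemma 2.** *Let $N\ge8$. There is a constant $C$, depending only on $p$, such that the following hold.*

*(i) $ES_N(Y)^2\le CN\,EY^2$.*

*(ii) If $|Y|,|Z|\le K$, then*
$$|ES_N(Y)|\le CK,\qquad ES_N(Y)^4\le CK^4N^2,\qquad\Big|\operatorname{cov}\Big(S_N(Y),\sum_jZ_j\Big)\Big|\le CK^2.$$

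*(iii) As $N\to\infty$ and $N/\nu\to1$, we have $N^{-1}ES_N(Y)^2-V_\nu(Y)\to0$. The convergence is uniform over $|Y|\le K$, over the distribution of the rows, and over shifts of $s$.*

*Proof.* Condition on $r\le4$ rows with keys $u_1<\dots<u_r$. Let $\Delta_0,\dots,\Delta_r$ be the lengths of the successive gaps into which these keys divide $(0,1)$. For $p$th roots of unity $\zeta_1,\dots,\zeta_r$, put $\eta_l:=\zeta_{l+1}\cdots\zeta_r$, with $\eta_r=1$. Any other row that falls in gap $l$ adds one to each of $R_{l+1},\dots,R_r$. Hence the conditional expectation of $\prod_j\zeta_j^{R_j}$ is
$$\prod_{j=1}^r\zeta_j^{\,j}\cdot\Big(\sum_{l=0}^r\Delta_l\eta_l\Big)^{N-r}.\tag{8}$$
We have $|\sum_l\Delta_l\eta_l|^2=1-\sum_{l<l'}\Delta_l\Delta_{l'}|\eta_l-\eta_{l'}|^2$. The longest gap, say gap $l^*$, has length at least $1/5$. So the modulus of (8) is at most
$$\exp\Big(-cN\sum_{l:\,\eta_l\ne\eta_{l^*}}\Delta_l\Big),\tag{9}$$
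where $c>0$ depends only on $p$. Using the gaps other than $l^*$ as coordinates gives the following rule.

$(\ast)$ If each entry of $(\eta_0,\dots,\eta_r)$ differs from at least $q$ other entries, then the integral of the modulus of (8) over $u_1<\dots<u_r$ is at most $CN^{-q}$.

Note that $\eta_{j-1}\ne\eta_j$ whenever $\zeta_j\ne1$.

(i) The diagonal terms of $S_N(Y)^2$ contribute at most $pN\,EY^2$. For two distinct rows, $\eta_1$ differs from both $\eta_0$ and $\eta_2$. By (9), the off-diagonal terms contribute at most
$$CN^2\iint|\mu(u)\mu(v)|\big\{e^{-cN|u-v|}+e^{-cN(1-|u-v|)}\big\}\,du\,dv.$$
Since $2|\mu(u)\mu(v)|\le\mu(u)^2+\mu(v)^2$, this is at most a constant times $N\int\mu^2\le N\,EY^2$.

(ii) The bound on the mean is $(\ast)$ with $r=q=1$. The same argument applies with $s_i^2-1$ in place of $s_i$, since that sequence is periodic with mean zero.

In the fourth moment, there are $O(N^2)$ terms with at most two distinct rows. For the $O(N^3)$ terms with three distinct rows, some $\zeta_j\ne1$, so $(\ast)$ applies with $q=1$. For the $O(N^4)$ terms with four distinct rows, consecutive entries of $(\eta_0,\dots,\eta_4)$ differ. No value then occurs more than three times, so $(\ast)$ applies with $q=2$.

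For the covariance, center $Z$, so that $|Z|\le2K$. The diagonal terms sum to $ES_N(YZ)=O(K^2)$. The off-diagonal terms are linear combinations of
$$E[\zeta^{R_1}Y_1Z_2]=\zeta(\zeta-1)\int_0^1\mu(u)\,E[Z1\{U<u\}]\,(1-u+u\zeta)^{N-2}du.$$
Here $|E[Z1\{U<u\}]|\le2K\min(u,1-u)$, and the last factor has modulus at most $e^{-cN\min(u,1-u)}$. Each of the $N(N-1)$ off-diagonal terms is therefore $O(K^2N^{-2})$.

(iii) By the bound for $s_i^2-1$, the diagonal terms sum to $N\,EY^2+O(K^2)$. Among the off-diagonal terms, those with $\zeta_1\zeta_2\ne1$ have three distinct $\eta_l$. By $(\ast)$, they contribute $O(K^2)$ in total. The others have $\zeta_2=\zeta$ and $\zeta_1=\bar\zeta$. With $\Gamma(t):=\int_0^{1-t}\mu(u)\mu(u+t)\,du$, formula (8) gives
$$\frac{ES_N(Y)^2}N=EY^2+2\sum_\zeta|c_\zeta|^2\zeta\int_0^1\Gamma(t)(N-1)\{1-(1-\zeta)t\}^{N-2}dt+O(K^2/N).$$
Since $|\Gamma(t)|\le K^2(1-t)$, comparison with (7) shows that it suffices to prove
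$$\int_0^1(1-t)\big|(N-1)\{1-(1-\zeta)t\}^{N-2}-\nu e^{-\nu(1-\zeta)t}\big|\,dt\to0.$$
On $[0,1/2]$, substitute $t=y/N$. The two terms, divided by $N$, converge to $e^{-(1-\zeta)y}$ and are dominated by $Ce^{-cy}$. On $[1/2,1]$, the first term contributes at most $\int N(1-t)e^{-cN(1-t)}dt=O(1/N)$, and the second is exponentially small. Finally, shifting $s$ leaves each $|c_\zeta|$ unchanged. $\square$

### A.3. A Central Limit Theorem for Sorted Rows

**Lemma 3.** *Fix a periodic split. Let the distribution of the rows and the functions $Y,Z$ depend on $n$, with $U$ uniform, $EZ=0$, and $E|Y|^{2+\delta}+E|Z|^{2+\delta}$ bounded. Put $T_n:=n^{-1/2}\{\sum_jZ_j+S_n(Y)\}$. Then, for every real $t$,*
$$Ee^{\mathrm itT_n}-\exp\big[-t^2\{EZ^2+V_n(Y)\}/2\big]\to0.$$

*Proof.* Truncating $Y$ and $Z$ at level $K$, and recentering $Z$, changes them by $O(K^{-\delta/2})$ in $L^2$, uniformly in $n$. By Lemma 2(i), the same is true of $T_n$. By (3), $V_n^{1/2}$ is a seminorm bounded by $\sqrt{h^*}$ times the $L^2$ norm. We may therefore assume that $Y$ and $Z$ are uniformly bounded.

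Divide $(0,1)$ into $G:=\lfloor n^{1/3}\rfloor$ equal cells. Let $N_l$ be the number of keys in cell $l$, and put $\nu:=n/G$. By Chebyshev's inequality, the event $\max_l|N_l/\nu-1|\le n^{-1/12}$ has probability at least $1-n^{-1/6}$. Condition on counts in this event. The estimates below are uniform over such counts.

Given the counts, the contributions $\xi_l$ of the cells to $\sqrt n\,T_n$ are independent. Cell $l$ contains $N_l$ iid rows whose rescaled keys are uniform. Its weights are those of $s$, shifted by $N_1+\dots+N_{l-1}$. Let $\bar Z_l$, $\operatorname{var}_l$, and $V^{(l)}_\nu$ denote the mean of $Z$, the variance, and the form (7) for this within-cell distribution. Lemma 2 gives the conditional moments
$$E\xi_l=N_l\bar Z_l+O(1),\qquad E(\xi_l-E\xi_l)^4=O(\nu^2),$$
$$\operatorname{var}\xi_l=\nu\{\operatorname{var}_lZ+V_\nu^{(l)}(Y)+o(1)\}.$$

After a change of variables, $G^{-1}\sum_lV^{(l)}_\nu(Y)$ is expression (7) for $V_n(Y)$, with the double integral restricted to pairs in the same cell. For a given difference $y$, the points $u$ such that $u$ and $u+y$ lie in different cells have measure at most $G|y|$. The omitted part is thus bounded by a constant times $G\int|y|\,n|\gamma(ny)|\,dy=O(G/n)$.

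Let $\bar Z(u):=\bar Z_l$ on cell $l$. We have shown that $T_n$ has conditional mean $n^{-1/2}\sum_j\bar Z(U_j)+O(G/\sqrt n)$. Its conditional variance is $\varsigma_n^2+o(1)$, where
$$\varsigma_n^2:=E\{Z-\bar Z(U)\}^2+V_n(Y)$$
is bounded and nonrandom. The fourth central moments of the $\xi_l/\sqrt n$ sum to $O(1/G)$. Lyapunov's expansion of the characteristic function, which needs no lower bound on the variance, yields
$$E[e^{\mathrm itT_n}\mid N_1,\dots,N_G]=\exp\Big\{\mathrm itn^{-1/2}\sum_j\bar Z(U_j)-t^2\varsigma_n^2/2\Big\}+o(1).$$
Take expectations and apply the same expansion to the bounded, centered, iid variables $\bar Z(U_j)$. The result follows because $E\bar Z(U)^2+\varsigma_n^2=EZ^2+V_n(Y)$. $\square$

### A.4. Proof of Theorem 2

By Taylor's theorem, with probability tending to one,
$$\big|\ln f_k(x;\hat\theta_k)-\ell_k(x)-(\hat\theta_k-\theta_k^*)'\dot\ell_k(x)\big|\le\|\hat\theta_k-\theta_k^*\|^2\Lambda(x).$$
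We have $\sum_i\Lambda(X_i)=O_p(n)$ and $\sum_i\dot\ell_k(X_i)=O_p(\sqrt n)$. Using also $(\sum_i\Lambda(X_i)^2)^{1/2}\le\sum_i\Lambda(X_i)$, we obtain
$$\sum_i(\hat D-D)(X_i)=O_p(1),\qquad\sum_i\{(\hat D-D)^2+(\hat L-L)^2\}(X_i)=O_p(1).\tag{10}$$
Lemma 2(i), applied to each coordinate of the scores, gives $S_n(\dot\ell_k)=O_p(\sqrt n)$. Hence $\sum_is_i(\hat L-L)(X_{[i]})=O_p(1)$. Moreover, $EL\sum_is_i=O(1)$.

Since $\sigma^2+\tau^2=2(\operatorname{var}\ell_A+\operatorname{var}\ell_B)\ge4/M$, we have $v_n^2\ge\varepsilon_n^2/M$. Thus $\sqrt n\,v_n\to\infty$. Define
$$Z:=(1+\varepsilon_n/2)(D-d)/v_n,\qquad Y:=(\varepsilon_n/2)(L-EL)/v_n.$$
Then $EZ^2+EY^2=1$ and $EZ^2+V_n(Y)=\kappa_n$. Both $n^{-1/2}\sum_jZ_j$ and $n^{-1/2}S_n(Y)$ are $O_p(1)$. As $\hat\varepsilon_n/\varepsilon_n\to_p1$, it follows that
$$\frac{\hat v_n}{v_n}\,\tilde t_n(s)=\lambda_n\{1+o_p(1)\}+T_n+o_p(1),\tag{11}$$
with $T_n$ as in Lemma 3.

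By (10), $\hat\sigma$ and $\hat\tau$ differ from the sample standard deviations of $D$ and $L$ by $O_p(n^{-1/2})$. So $\hat v_n^2/v_n^2$ equals the sum of the sample variances of $Z$ and $Y$, up to $o_p(1)$. In particular, it is $O_p(1)$. Assumption 1(ii) gives $\hat\sigma^2+\hat\tau^2=\sigma^2+\tau^2+o_p(1)$, so $\hat v_n>0$ with probability tending to one. Part (ii) now follows from (11).

For part (i), $\lambda_n$ is bounded, so $|d|=O(v_n/\sqrt n)$. Assumption 1(iii) bounds the $L^{2+\delta}$ norm of $D-d$ by a constant times $\sigma+|d|=O(v_n)$. Hence $E|Z|^{2+\delta}$ is bounded. Assumption 1(ii) and $v_n^2\ge\varepsilon_n^2/M$ bound $E|Y|^{2+\delta}$. The weak law for uniformly integrable arrays gives $\hat v_n/v_n\to_p1$, and Lemma 3 gives $T_n\to_dN(0,\kappa)$. Now apply (11). $\square$

### A.5. Proofs of Theorems 3 and 4 and the Corollaries

*Theorem 4(i).* Choose a subsequence, null distributions, and keys along which the rejection probability tends to $\limsup_n\operatorname{Size}_n(s)$. Pass to a further subsequence with $\kappa_n\to\kappa\in[0,h^*]$. By Theorem 2, the limit is $2\Phi(-z/\sqrt\kappa)$, read as zero if $\kappa=0$. This proves the upper bound. A key independent of $X$ has $\kappa_n=1$, which proves the lower bound.

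*Theorem 3 and Corollary 1.* By (4), $h^*=1$, so Theorem 3 follows from Theorem 4(i). Along a subsequence with $\kappa_n\to\kappa\in[0,1]$ and $\lambda\ne z$, Theorem 2 gives $Q_n(\tilde t_n>z)\to\Phi((\lambda-z)/\sqrt\kappa)$. This is at least $\Phi(\lambda-z)$ if $\lambda>z$, and at most $\Phi(\lambda-z)$ if $\lambda<z$. The unsorted case is $\kappa_n=1$.

*Theorem 4(ii).* Sufficiency follows from part (i). For necessity, we construct a family of keys for any $P$ with $\tau^2>0$. Let $Y:=L-EL$ and $\beta:=1\{Y>0\}-P(Y>0)$. Then $c_0:=E[\beta Y]>0$. For $g:(0,1)\to[-1,1]$ with $\int g=0$, define
$$Q_g(dx,du):=\{1+\beta(x)g(u)\}\,P(dx)\,du.\tag{12}$$
This is a key for $P$. It satisfies $E[Y\mid U=u]=c_0g(u)$ and $E[Y^2\mid U]\le2\tau^2$.

Now take the null $P$ with $\sigma^2=0$, for which $\tau^2\ge4/M$. Suppose $h(\omega)>1$ for some $\omega>0$. Choose integers $q_n$ with $2\pi q_n/n\to\omega$. Let $g_n(u):=\cos(2\pi q_nu)$ on $(0,1)$ and $g_n:=0$ elsewhere. For each $t$,
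$$\int g_n(u)g_n(u+t/n)\,du\to\tfrac12\cos(\omega t).$$
By (6), (7), and dominated convergence, the keys $Q_{g_n}$ give
$$\kappa_n=\frac{V_n(Y)}{\tau^2}\to1+\frac{c_0^2}{2\tau^2}\{h(\omega)-1\}>1.$$
By Theorem 2, the rejection probability tends to a limit above $\alpha$.

*Theorem 4(iii).* Use the Box–Muller representation $Y=\varrho(W)\cos(2\pi V)$, where $W,V$ are independent uniforms and $\varrho(w):=\tau\sqrt{-2\ln w}$. Draw $X$ from its conditional distribution given $Y$. For any $\omega>0$, take $q_n$ as above and put $U:=(\lfloor q_nW\rfloor+V)/q_n$, which is uniform.

Then $\mu(u)=\varrho_n(u)\cos(2\pi q_nu)$, where $\varrho_n$ averages $\varrho$ over cells of length $1/q_n$. Extend $\mu$ by zero outside $(0,1)$. We have $\varrho_n\to\varrho$ in $L^2$ and $\int\varrho^2=2\tau^2$. Continuity of translation in $L^2$ and the Riemann–Lebesgue lemma give
$$\int\mu(u)\mu(u+t/n)\,du\to\tau^2\cos(\omega t).$$
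As before, (6) and (7) yield $\kappa_n\to h(\omega)$. Taking the supremum over $\omega$ matches the upper bound in part (i).

*Corollary 2(i).* Here $|c_\zeta|^2=1/(p-1)$. Let $\omega\ne0$. The sum of $(w+\zeta)/(w-\zeta)$ over all $p$th roots of unity is $p(w^p+1)/(w^p-1)$, and the term with $\zeta=1$ has real part one. So (6) gives
$$h(\omega)-1=\frac{2p}{p-1}\operatorname{Re}\frac1{w^p-1}.$$
This has the sign of $\operatorname{Re}(1-\mathrm i\omega)^p-1$. For $p=2$ and $p=3$, that quantity equals $-\omega^2$ and $-3\omega^2$. For $p=4$, it equals $\omega^4-6\omega^2$, which is positive for large $\omega$. For $p\ge5$ and $\omega=\tan(2\pi/p)$, it equals $\cos(2\pi/p)^{-p}-1>0$.

*Corollary 2(ii).* Let $\rho_j:=p^{-1}\sum_{i=1}^ps_is_{i+j}=\sum_\zeta|c_\zeta|^2\zeta^j$. Expanding (6) in powers of $1/w$ gives, as $\omega\to\infty$,
$$h(\omega)=1+2\sum_{j\ge1}\rho_j\operatorname{Re}w^{-j}=1+2(\rho_1-\rho_2)\omega^{-2}+O(\omega^{-3}).$$
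For $q\ge2$, we have $\rho_1=1-2/q>1-4/q=\rho_2$, so $h^*>1$. The case $q=1$ is (4). $\square$

### A.6. Proof of Theorem 5

Let $G:=\lceil n^{1/4}/\varepsilon_n\rceil$. The conditions on $\varepsilon_n$ give
$$G\ge cn^{1/4},\qquad G=o(n^{1/2}),\qquad\varepsilon_n^2G\to\infty,$$
for some $c>0$. Divide $(0,1]$ into $G$ equal cells. Let $\psi_l$ equal $1$ on the left half of cell $l$, $-1$ on its right half, and $0$ elsewhere. For $s\in\mathcal S_n$, put
$$H_l:=\sum_is_i\psi_l(i/n),\qquad g_s:=\sum_l\operatorname{sign}(H_l)\psi_l.$$
Draw $s$ uniformly from $\mathcal S_n$, and then draw the data from the key $Q_{g_s}$ of (12). We show that $\tilde t_n(s)\to_p\infty$ in this joint experiment. Markov's inequality, applied to the function $s\mapsto Q_{g_s}(\tilde t_n(s)\le z)$, then proves the theorem.

The keys are iid uniform whatever $s$ is, so their order statistics $U_{(i)}$ are independent of $s$. Given $s$ and the keys, the rows are independent and $L$ has conditional variance at most $2\tau^2$. Using $\sum_is_i=0$, the second bound in (10), and the Cauchy–Schwarz inequality, we obtain
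$$\sum_is_i\hat L(X_{[i]})=c_0\sum_is_ig_s(U_{(i)})+O_p(\sqrt n)\ge c_0\sum_l\big(|H_l|-|H_l'|\big)+O_p(\sqrt n),\tag{13}$$
where $H_l':=\sum_is_i\{\psi_l(U_{(i)})-\psi_l(i/n)\}$.

We first bound the $H_l'$. Let $\Delta:=\max_i|U_{(i)}-i/n|$, which is $O_p(n^{-1/2})$. A term of $H_l'$ vanishes unless $i/n$ lies within $\Delta$ of one of the three jumps of $\psi_l$. So at most $3(2n\Delta+1)$ terms are nonzero, each of modulus at most $2$. Since $Es_is_j=-1/(n-1)$ for $i\ne j$, we have $E(\sum_is_iy_i)^2\le2\sum_iy_i^2$ for fixed $y$. Conditioning on the keys gives
$$\sum_l|H_l'|=O_p(Gn^{1/4})=o_p(\sqrt{nG}).$$

We next bound the $H_l$ from below. Suppose first that the $s_i$ are independent fair signs. Then the $H_l$ are independent, and each is a sum of $n/G+O(1)$ signs. Since $2\Phi(-1/2)>0.6$, each event $|H_l|\ge\frac12\sqrt{n/G}$ has probability above $0.6$ for large $n$. By Hoeffding's inequality, $\sum_l|H_l|\ge\frac14\sqrt{nG}$ except with probability at most $e^{-G/50}$. Conditioning on $\sum_is_i=0$ multiplies this bound by $O(\sqrt n)$, and it still tends to zero.

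With probability tending to one, the left side of (13) therefore exceeds $c_0\sqrt{nG}/8$. The other quantities in (1) are symmetric functions of an iid sample from $P$. They satisfy $\sum_i\hat D(X_i)=O_p(\sqrt n)$, $\hat v_n=O_p(1)$, and $\hat\varepsilon_n/\varepsilon_n\to_p1$, and $\hat v_n>0$ with probability tending to one. Hence, with probability tending to one,
$$\hat v_n\,\tilde t_n(s)\ge c_0\varepsilon_n\sqrt G/32+O_p(1).$$
Since $\varepsilon_n^2G\to\infty$, we conclude that $\tilde t_n(s)\to_p\infty$. $\square$

## References

Bai, Y., Romano, J. P., and Shaikh, A. M. (2022), "Inference in Experiments With Matched Pairs," *Journal of the American Statistical Association*, 117, 1726–1737.

Bartlett, M. S. (1963), "The Spectral Analysis of Point Processes," *Journal of the Royal Statistical Society*, Series B, 25, 264–296.

Bhattacharya, P. K. (1974), "Convergence of Sample Paths of Normalized Sums of Induced Order Statistics," *The Annals of Statistics*, 2, 1034–1039.

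Guo, F. R., and Shah, R. D. (2023), "Rank-Transformed Subsampling: Inference for Multiple Data Splitting and Exchangeable p-Values," arXiv:2301.02739.

Jobson, D., et al. (2024), "Covariate Ordered Systematic Sampling as an Improvement to Randomized Controlled Trials," arXiv:2404.10381.

Kenyon, R. (2026), "Patterns in Sequences," arXiv:2601.04078.

Liao, Z., and Shi, X. (2020), "A Nondegenerate Vuong Test and Post Selection Confidence Intervals for Semi/Nonparametric Models," *Quantitative Economics*, 11, 983–1017.

Macchi, O. (1975), "The Coincidence Approach to Stochastic Point Processes," *Advances in Applied Probability*, 7, 83–122.

Madow, W. G., and Madow, L. H. (1944), "On the Theory of Systematic Sampling, I," *The Annals of Mathematical Statistics*, 15, 1–24.

Motzkin, T. S., and Straus, E. G. (1965), "Maxima for Graphs and a New Proof of a Theorem of Turán," *Canadian Journal of Mathematics*, 17, 533–540.

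Schennach, S. M., and Wilhelm, D. (2017), "A Simple Parametric Model Selection Test," *Journal of the American Statistical Association*, 112, 1663–1674.

Shi, X. (2015), "A Nondegenerate Vuong Test," *Quantitative Economics*, 6, 85–121.

Vuong, Q. H. (1989), "Likelihood Ratio Tests for Model Selection and Non-Nested Hypotheses," *Econometrica*, 57, 307–333.

Whang, Y.-J., and Andrews, D. W. K. (1993), "Tests of Specification for Parametric and Semiparametric Models," *Journal of Econometrics*, 57, 277–318.

Wilhelm, M., Tillé, Y., and Qualité, L. (2017), "Quasi-Systematic Sampling From a Continuous Population," *Computational Statistics & Data Analysis*, 105, 11–23.

Yatchew, A. J. (1992), "Nonparametric Regression Tests Based on Least Squares," *Econometric Theory*, 8, 435–451.
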